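# The Partner Units Problem on Thin Inputs: A Dichotomy and an Undecidability Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partner units problem (PUP) asks for a distribution of sensors and indicators over units of capacity UCAP, each communicating with at most IUCAP partner units. With two partners it can be solved by structural decomposition, and one might expect the same with more partners when the input graph is thin. Fix any UCAP ≥ 2 and IUCAP ≥ 3, and let the number of units be unlimited. We prove that the PUP is NP-complete on *garlands* of bounded bandwidth. These are paths with attached cycles and trees, and they have treewidth at most two. On every graph class closed under taking minors, subdividing edges and attaching leaves, the PUP is NP-complete if the class contains all garlands, and polynomial otherwise. Finally, it is undecidable whether all instances consisting of a given head followed by repetitions of a given module are solvable.

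## 1 Introduction

The partner units problem (Falkner et al., 2010) models the wiring of railway safety and surveillance systems. A bipartite input graph states which indicators need data from which sensors. A unit hosts at most UCAP elements of either kind and can be connected to at most IUCAP other units. Elements that exchange data must sit on the same unit or on connected units.

Aschinger et al. (2011a) gave a polynomial algorithm for connected inputs with IUCAP = 2 and fixed UCAP. It rests on path decompositions and became a showcase for structural methods (Aschinger et al., 2011b). Teppan and Friedrich (2013) proved NP-completeness for fixed IUCAP ≥ 3; see also Teppan et al. (2016). Their bin packing instances are hard only because the number of units is limited. Teppan (2017) proved NP-completeness results for the version with unlimited units, which asks whether a system can be wired at all.

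These results classify the problem by its hardware parameters. To our knowledge, they leave open whether the shape of the input helps once IUCAP ≥ 3. Three facts suggest that it should:

1. Solvable input graphs have bounded degree, and railway lines are long and thin.
2. Several standard benchmark families repeat one pattern along a strip (Aschinger et al., 2011c).
3. The QuickPup heuristic, which sweeps through the input in breadth-first order, solves the benchmarks in milliseconds (Teppan and Friedrich, 2013).

We prove the following for every fixed UCAP ≥ 2 and IUCAP ≥ 3, with unlimited units. This range includes the benchmark setting UCAP = 2, IUCAP = 4.

1. The PUP is NP-complete on connected graphs of treewidth two and bounded bandwidth, namely on garlands (Theorem 1).
2. It is undecidable whether all members of a periodic family with a head are solvable (Theorem 2).
3. The PUP is polynomial on trees and on graphs with a bounded number of independent cycles (Theorem 3).
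4. For classes closed under minors, subdivisions and attaching leaves, garlands are the only obstacle to a polynomial algorithm (Theorem 4).

The hardness results come from one mechanism. The cycles of a thin input can force distant parts of it onto common units, one cycle after another, until the units form a two-dimensional wall.

Section 2 develops this mechanism. Sections 3 and 4 apply it to garlands and to periodic families. Section 5 contains the algorithm and the dichotomy.

## 2 Forcing the Shape of a Solution

We write $k$ for UCAP and $d$ for IUCAP. In Sections 2–4 we assume $k\ge2$ and $d\ge3$.

**Definition 1.** An *input graph* is a bipartite graph whose two sides are called indicators and sensors. Consider a partition of its vertices into *units*, and let $f(v)$ be the unit of $v$. Two distinct units are *partners* if an edge joins them. The partition is a *solution* if every unit has at most $k$ indicators, at most $k$ sensors and at most $d$ partners. PUP$(k,d)$ asks whether a solution exists.

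The partner relation defines the *unit graph*. We write $N[u]$ for a unit $u$ together with its partners. A solution restricts to a solution of every subgraph. All statements of this section also hold for infinite graphs of bounded degree.

We first need a tree that uses up exactly one partner connection. Like the gadgets of Teppan and Friedrich (2013), it exploits the fact that an element can have at most $(d+1)k$ neighbours.

A *plug* is the following tree. An indicator $i$ is adjacent to sensors $s,s_1,\dots,s_d$ and to $k-1$ leaves. Each $s_j$ is adjacent to a new indicator $x_j$. Leaves are added to $s$ and to every $x_j$ until these vertices have degree $(d+1)k$. One leaf $g$ of $s$ is the *tip*. We *attach* a plug to a sensor by joining that sensor to the tip. To attach a plug to an indicator, we exchange the two types in the plug.

**Lemma 1.** *Let $f$ be a solution of a graph containing a plug. Put $r=f(i)$, $r_j=f(s_j)$ and $A_j=N[f(x_j)]$.*

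*(a) All sensor slots of $A_j$ are taken by the neighbours of $x_j$ in the plug.*

*(b) The partners of $r$ are the $d$ distinct units $r_j$. The unit $f(x_j)$ is a partner of $r_j$ other than $r$.*

*(c) All units of $N[r]$, including $f(g)$, are completely filled with elements of the plug.*

*Moreover, the plug has a standard solution in which $f(g)=r_1$ and each $r_j$ has exactly two partners.*

**Proof.** The degree of $x_j$ gives (a) and $|A_j|=d+1$. Hence the sets $A_j$ are pairwise disjoint.

Each $A_j$ contains a partner of $r$. Indeed, either $r_j$ is one, or $r=r_j$ lies in the connected set $A_j$. So $r$ has exactly one partner in each $A_j$ and no others. By (a), the remaining $k$ neighbours of $i$, among them $s$, lie on $r$. Therefore $r\notin A_j$, which gives (b). The neighbours of $s$ fill all indicator slots of $N[r]$, which gives (c).

The standard solution is as follows.

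- The unit $r$ holds $i$, $s$ and $k-1$ leaves of each.
- The unit $r_j$ holds $s_j$, $k-1$ leaves of $x_j$ and $k$ leaves of $s$, with $g$ on $r_1$.
- Each $x_j$ shares a unit with $k$ of its leaves. Its other leaves occupy $d-1$ further units. □

**Definition 2.** A *loaded graph* is a connected graph with a nonnegative integer *load* on each vertex. A *placement* is a partition into units such that, for every unit, the number of partners plus the total load is at most $d$.

A loaded graph is *typed* if every vertex is an indicator, a sensor or a *twin*, subject to two conditions. No edge joins two indicators or two sensors. Every twin has positive load and exactly two neighbours, one indicator and one sensor. A placement is *valid* if each unit has at most $k$ indicators and at most $k$ sensors, a twin counting as one of each.

We translate a typed loaded graph $G_0$ into an input graph $G$, its *realisation*. A vertex of load $\lambda$ that is not a twin receives $\lambda$ plugs. A twin $v$ of load $\lambda$ is treated as follows.

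1. Split $v$ into an indicator $v'$ and a sensor $v''$. Each keeps the neighbour of the opposite type.
2. Take a new plug. Attach $d-3$ further plugs to its vertex $s_1$, and $d-2$ to each of $s_2,\dots,s_d$. We call this tree a *clamp*.
3. Add the edges $v's_1$ and $v''g$, and attach $\lambda-1$ plugs to $v'$.

**Lemma 2.** *$G$ has a solution if and only if $G_0$ has a valid placement.*

**Proof.** A valid placement extends to a solution by giving every plug its standard solution on fresh units.

Conversely, let $f$ be a solution of $G$ and consider a clamp. By Lemma 1, each of $r,r_2,\dots,r_d$ has $d$ partners whose sensor slots are filled by the clamp, and $r_1$ has $d-1$ such partners. Since $v''$ is a sensor adjacent to $g$, we get $f(g)=r_1$, and $f(v'')$ is the last partner of $r_1$.

The indicator $v'$ lies in $N[r_1]$. Apart from $f(v'')$ and $f(x_1)$, these units are completely filled by the clamp. If $v'$ were on $f(x_1)$, its sensor neighbour from $G_0$ would lie in $A_1$, contrary to Lemma 1(a). Hence $f(v')=f(v'')$.

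Thus $f$ induces a partition of $G_0$ that respects the capacities. Each plug or clamp at a vertex gives the unit of that vertex a partner filled with the gadget's own elements. These partners are distinct and contain no vertex of $G_0$, so the partition is a placement. □

The remaining lemmas of this section concern arbitrary placements and use neither types nor capacities. Call a vertex *heavy* if its load is at least $d-2$.

**Definition 3.** A *frame* is a connected subgraph $F$ of a loaded graph in which every vertex is of one of the following kinds.

| kind | degree in $F$ | load |
|---|---|---|
| cap | 1 | $d-1$ |
| link | 2 | $d-2$ |
| fork | 3 | $d-3$ |
| socket | 2 | $d-3$ |

We require that $F$ has at least seven links and no cycle shorter than 10. Any two vertices that are not links must have distance at least 10 in $F$.

Fix a frame $F$ and a placement $f$. Four heavy vertices have total load greater than $d$, so there are several units. As the graph is connected, every unit has a partner and hence load at most $d-1$. This gives:

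> (∗) A unit with a heavy vertex has at most two partners. A unit with two heavy vertices, or with a vertex of load $d-1$, has exactly one partner and no further heavy vertex.

A socket is *dead* if it shares a unit with one of its neighbours in $F$, and *live* otherwise. Let $F'$ arise from $F$ by replacing each dead socket with an edge between its two neighbours.

**Lemma 3.** *(a) The map $f$ is injective on $F'$ and sends adjacent vertices to partners.*

*(b) If $v\in F'$ is not a socket, the partners of $f(v)$ are exactly the units of its neighbours in $F'$, and $f(v)$ holds no heavy vertex from outside $F$.*

*(c) The unit of a live socket has at most one partner besides the units of its two neighbours. It has none if it holds a heavy vertex.*

**Proof.** Load plus degree equals $d-1$ at sockets and $d$ at all other vertices of $F'$. So (b) and (c) follow from (a). Adjacent vertices of $F'$ lie on equal or partner units, so it remains to prove injectivity.

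1. *A heavy vertex $v\in F$ is the only heavy vertex on its unit.* For caps this is (∗). Suppose that $v$ is a link and that $u_1=f(v)$ holds two heavy vertices. Then $u_1$ has a single partner $u_2$. Choose a path $Q$ of five links through $v$.

   Assume for some $j\le3$ that $u_1,\dots,u_j$ form a path in the unit graph, hold $j+1$ heavy vertices, and are joined to the other units only by an edge $u_ju_{j+1}$. Then $Q$ has a vertex on $u_{j+1}$. This unit has a second partner, since otherwise the whole graph would have at most $j+3\le6$ heavy vertices. By (∗), it has exactly two partners and one heavy vertex. So the assumption holds for $j+1$.

   Thus $u_1,\dots,u_4$ hold five heavy vertices and no cap. They also hold every vertex within distance 3 of $v$. But these vertices include a cap or six links, a contradiction.

2. *A fork or live socket $w$ shares no unit with a heavy vertex $v\in F$.* By (∗), it suffices to find three partners of such a unit. By step 1, distinct links lie on distinct units.

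   If $v$ is adjacent to $w$ in $F$, then $w$ is a fork. Its other two neighbours and the other neighbour of $v$ give three partners. Otherwise $v$ has a neighbouring link that is not adjacent to $w$ in $F$. This link and two neighbours of $w$ give three partners.

3. Two vertices that are forks or live sockets cannot share a unit. That unit would have at least four partners and load at least $d-3$. □

Let $z\in F$ be at distance $\ell\ge1$ in $F$ from the nearest socket. A *probe from $z$* is a path $w_0,\dots,w_{\ell+1}$ in the loaded graph with $f(w_0)=f(z)$. Its *end* $w_{\ell+1}$ must be a heavy vertex outside $F$ that has load $d-1$ or has a heavy neighbour outside $F$.

**Lemma 4.** *For every probe from $z$ there is a shortest path $z=z_0,\dots,z_\ell$ in $F$ to a nearest socket such that $f(w_i)=f(z_i)$ for all $i\le\ell$. Two probes with distinct, nonadjacent ends reach different sockets, whether or not they start from the same vertex.*

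**Proof.** We first show that the unit of the end is not in $f(F')$. By Lemma 3(b) it could only be the unit of a live socket. This unit has two partners, so the end does not have load $d-1$. Its heavy neighbour then has no place, by (∗) and Lemma 3(b),(c).

So the sequence $f(w_0),f(w_1),\dots$ leaves $f(F')$. By Lemma 3(b), it visits the unit of a live socket at some index $i\le\ell$. Up to the first such index it follows a walk in $F'$, possibly with pauses. If the walk passed over a dead socket, it would need at least $\ell-1$ moves to get there and at least nine more to reach another socket. Hence it is a walk in $F$. By the choice of $\ell$, it is a shortest path, traversed without pauses.

The end therefore lies on the third partner of $f(z_\ell)$. Suppose that this partner holds two nonadjacent ends. By (∗), neither has load $d-1$, the unit holds no third heavy vertex, and its only partner is $f(z_\ell)$. The unit $f(z_\ell)$ has three partners and so holds no heavy vertex. The heavy neighbours of the two ends thus have no place. □

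A *loop* with *anchor* $z\in F$ and *reach* $\ell$ is a cycle
$$z,\ a_1,\dots,a_\ell,\ c_1,\dots,c_9,\ b_\ell,\dots,b_1,\ z$$
that meets $F$ only in $z$. The vertices $c_i$ have load $d-2$. The vertices of the two *arms*, $a_i$ and $b_i$, have load 0.

**Lemma 5.** *Suppose that exactly two sockets $p,q$ are nearest to $z$, at distance $\ell$, and that the shortest paths to them are unique. Then in every placement one arm follows the path to $p$ and the other follows the path to $q$. The placement remains a placement if we join $c_1$ and $c_9$ to the sockets reached by their arms. The resulting path of length 10 between $p$ and $q$ extends $F$ to a frame in which $p$ and $q$ are forks.*

**Proof.** Apply Lemma 4 to the probes ending in $c_1$ and $c_9$. The added edges join units that are already partners. □

Each loop thus creates a connection in the unit graph, which later loops can use as a shortcut. Its two orientations will serve as truth values.

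## 3 Complexity of the PUP on Garlands

**Definition 4.** A *garland* is obtained from a path, its *spine*, by attaching new cycles, each at a single vertex of the spine, and then repeatedly attaching leaves.

Garlands are outerplanar and have treewidth at most two. A graph has *bandwidth* at most $B$ if its vertices can be ordered so that adjacent vertices are at most $B$ positions apart.

**Theorem 1.** *For all fixed $k\ge2$ and $d\ge3$ there is a constant $B$ such that PUP$(k,d)$ is NP-complete on garlands of bandwidth at most $B$.*

We first describe a simulation of formulas that is also used in Section 4. A *step* is a path of ten edges, and lengths are measured in steps unless stated otherwise.

A *row* has parameters $\beta\ge7$, $\tau=\beta-3$ and $h\ge2\beta$. It is finite or one-way infinite and consists of:

- a *lower rail*, which is a path through *feet* $t_0,t_1,\dots$ spaced $\beta$ apart;
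- an *upper rail*, which is a path through points $q_0,q_1,\dots$ spaced $\tau$ apart;
- for each $j$, a *post* of length $h$ from $t_j$ to a point $p_j$, and a *bridge* of length 1 from $p_j$ to $q_j$.

We prolong each post beyond $p_j$, and each rail beyond its ends, by one step. Then all $t_j,p_j,q_j$ have degree 3.

```
 q_{j-1} o------------------o q_j     upper rail, length τ
         :                  :         bridges, length 1
 p_{j-1} o                  o p_j
         |                  |         posts, length h
 t_{j-1} o---o--------------o t_j     lower rail, length β
            z_j
```

The cycle shown is *brick* $j$, for $j\ge1$. Its anchor $z_j$ lies one step after $t_{j-1}$. Its *lower route* runs $z_j\to t_j\to p_j$, and its *upper route* runs $z_j\to t_{j-1}\to p_{j-1}\to q_{j-1}\to q_j$. Both have length
$$\ell=(\beta-1)+h=1+h+1+\tau<2h.$$

The *mirror* of a point on one route is the point on the other route at the same distance from $z_j$. We need two cases.

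- The point $y$ steps after $t_{j-1}$ on the lower rail, with $3\le y<\beta$, has its mirror on post $j-1$ at height $y-2<\beta$.
- The point $y$ steps after $q_{j-1}$ on the upper rail, with $0\le y<\tau$, has its mirror on post $j$ at height $h-\tau+y>\beta$.

All these mirrors are distinct inner points of posts.

A *stub of depth $D$* is a pendant path of length $D+1$. Its vertex at distance $D$ from its base is a *stub socket*.

**Definition 5.** Consider a formula in conjunctive normal form with two or three literals per clause. A *plan* for it is a connected graph $\Gamma$ of maximum degree 3, assembled in whole steps from rows, stubs and further paths. Its bricks are the variables. Stub sockets have load $d-3$, and every other vertex $v$ has load $d-\deg_\Gamma(v)$.

Let $F_0$ be the frame obtained by deleting the inner vertices of all bridges with $j\ge1$. In $F_0$, the corresponding $p_j$ and $q_j$ are sockets. Every occurrence of a literal has a *range* $R$ and a *clause point*, which is a rail point of its brick of one of the two kinds above. We require the following.

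- **(P1)** The bricks can be enumerated so that the following holds for each brick $j$. In $F_0$ with the bridges of all earlier bricks restored, $p_j$ and $q_j$ are exactly the sockets nearest to $z_j$, and the two routes are the unique shortest paths to them.
- **(P2)** At the mirror of each clause point there is a private stub of depth $R$. No other stub socket is within distance $R$ of that mirror in $\Gamma$.
- **(P3)** A clause with $r$ literals has $r-1$ stub sockets of its own. Every stub socket within distance $R$ of a clause point in $\Gamma$ belongs to that clause and is at distance exactly $R$. If $r=2$, both clause points have the socket in range. If $r=3$, one clause point has both sockets in range, and the other two have one each, not the same one.

From a plan we build a loaded graph $G_0$. Start with $F_0$, and attach at each anchor a loop whose reach is the length of its routes. Call a brick *true* if its arm $a$ follows the lower route.

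Consider an occurrence of a literal whose clause point is $i$ edges along its route. One of $a_i,b_i$ lies on the clause point when the literal is false, and on the mirror when it is true. Attach to this vertex a *leg*, which is a path of $10R+1$ edges. Its last vertex has load $d-1$ and its other vertices have load 0.

**Lemma 6.** *$G_0$ has a placement if and only if the formula is satisfiable.*

**Proof.** Let $f$ be a placement. Apply Lemma 5 to the bricks in the order given by (P1). Every brick gets a truth value. After all the edges of Lemma 5 have been added, $f$ is still a placement, and the graph contains a copy of $\Gamma$ as a frame. The sockets of this frame are the stub sockets.

By (P3), the leg of a false literal is a probe from its clause point. By Lemma 4, the false literals of a clause reach distinct sockets of that clause. A clause has fewer sockets than literals, so one of its literals is true.

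Conversely, take a satisfying assignment and create one unit for each vertex of $\Gamma$. Lay each loop around its brick in the orientation given by the assignment, with $c_1,\dots,c_9$ on the bridge. Lay the legs of true literals along their private stubs. By (P3), the legs of the false literals of each clause can be laid along shortest paths to distinct sockets. Give the last vertex of every leg a new unit.

The unit graph is $\Gamma$ with at most one extra leaf at each stub socket. Hence this is a placement. □

We call the placements just constructed *canonical*. To make them valid we choose types as follows.

The graph $\Gamma$ is bipartite, so its vertices have a parity. Every vertex of $G_0$ that is not a twin receives a *phase* in $\{0,1\}$. It is an indicator if its phase equals the parity of its position in a canonical placement, and a sensor otherwise. A loop and its legs receive the phase of the anchor. Their types simply alternate, so they do not depend on the assignment.

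A row *of phase $\pi$* is typed by these rules.

- Its posts, its bridge 0 and its upper rail have phase $1-\pi$.
- On its lower rail, vertices fewer than five edges from a foot have phase $1-\pi$. Those exactly five edges from a foot are twins. All others, including the anchors, have phase $\pi$.

Stubs have the phase of their base. Each twin is a link whose neighbours have equal parity and different phases, as Definition 2 requires. Since $k\ge2$, a canonical placement is valid if every unit holds at most two vertices of each phase, twins counting in both.

Inspection of the routes gives the following count.

> (∗∗) The loops of a row put at most two vertices on each unit of its posts and bridges, including the units of $t_j$, $p_j$ and $q_j$. They put at most one vertex on each other unit of its rails.

We reduce from a version of satisfiability that fits a wall of bricks. Let $e_1,e_2$ be the unit vectors of the grid. A *pyramid formula* has one variable for each $(x,y)\in\mathbb N^2$ with $x+y<N$. It may contain any two-literal clauses on adjacent grid points, and at most one three-literal clause on each triple $\{P,P+e_1,P+e_2\}$.

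**Lemma 7.** *Satisfiability of pyramid formulas is NP-hard.*

**Proof.** Satisfiability is NP-hard for formulas with a planar incidence graph, two or three variables per clause and at most three occurrences per variable (Lichtenstein, 1982; Dahlhaus et al., 1994). A planar graph of maximum degree 3 can be drawn without crossings along the lines of a polynomial-size grid in polynomial time (Valiant, 1981).

Take such a drawing and scale it by 4. Copy each variable along its paths by equalities, each written as two clauses. Consider a clause drawn at $P$.

- If it has two literals, let one path end at $P$ and the other just before $P$.
- If it has three literals and paths arrive from both east and north, let these end at $P+e_1$ and $P+e_2$. The third ends at $P$.
- Otherwise, by symmetry, the paths arrive from west, south and east. Let the first two end at $P$ and $P-e_2$. Continue the third from $P+e_1$ to the unused point $P+e_1-e_2$.

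In each case the clause can be imposed on the ends of its paths. □

**Proof of Theorem 1.** A solution can be checked in polynomial time. For hardness, take a pyramid formula of height $N$.

1. *Rows.* For $i=1,\dots,N$, row $i$ has $N+1-i$ bricks, which represent the variables with $x+y=N-i$. Its parameter is $\beta_i=4N+23-3i$, so that $\tau_i=\beta_{i+1}\ge N+20$. All rows have $h=2\beta_1$. Put $L=2h$.

   The upper rail of row $i$ serves as the lower rail of row $i+1$. Each of its segments from $q_{j-1}$ to $q_j$ carries one foot of row $i+1$, ten steps after $q_{j-1}$. Row $i+1$ is numbered in the direction opposite to row $i$. Each of its bricks rests on two consecutive bricks of row $i$. We assign the variables so that brick $P$ rests on $P+e_1$ and $P+e_2$.

2. *Clauses.* Let a brick $A$ rest on bricks $j-1$ and $j$ of the row below. Measure positions on the common rail from $q_{j-1}$, positive towards $q_j$.

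   There are at most four two-literal clauses on $A$ and brick $j$. They receive distinct positions among $2,\dots,5$. Those on $A$ and brick $j-1$ receive positions among $-2,\dots,-5$. Each such position is the clause point of both literals, with range $L$, and carries a stub of depth $L$.

   For a three-literal clause, put stubs of depth $L$ at $-1$ and $1$. These are the clause points for brick $j-1$ and for $A$ respectively, with range $L$. The clause point for brick $j$ is at $0$, with range $L+1$.

   Finally, add the private stubs at all mirrors. All stub bases are distinct.

3. *Condition (P1).* Enumerate the rows from the bottom, and each row by increasing $j$. Consider a path of length at most $\ell<2h$ from $z_j$ to a current socket. It cannot reach a stub socket, and it cannot traverse two whole posts. Thus it can neither reach a socket of a higher row nor return from a lower row. Lower rows have no sockets left apart from stub sockets.

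   The path therefore runs along the lower rail and up a post. The foot of this post is within $\beta_i-1$ steps of $z_j$, so it is $t_j$ or $t_{j-1}$. In the first case the path is the lower route. In the second it crosses bridge $j-1$, and the only socket within the remaining $\tau_i$ steps is $q_j$. So it is the upper route.

4. *Conditions (P2) and (P3).* All stubs have depth at least $L$ and distinct bases. This settles the literals of range $L$. For a literal of range $L+1$, the only bases within one step of its clause point are those at $-1$ and $1$. No other base is within one step of its mirror, because brick $j$ has no clause point at position 1.

5. *Capacities.* Give row $i$ the phase $i\bmod 2$. On a rail shared by two rows the typing rules agree, except within five edges of a foot. There we use the rule for the lower rail.

   Consider such a rail, with a row of phase $\pi$ above it. In a canonical placement, the only legs that run along it are those of range $L+1$. They belong to the row below and stay within one step of their starting point $q_j$. By (∗∗) we have the following.

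   - The row below contributes at most two vertices to each unit, of phase $1-\pi$. It contributes only one within five edges of a foot. Only there does the vertex of $F_0$ count in that phase.
   - The row above contributes at most one vertex to each unit, of phase $\pi$, except at a foot. There it contributes at most two, and the vertex of $F_0$ has phase $1-\pi$.

   The lowest and highest rails carry only part of these contributions. On posts and bridges, (∗∗) and the typing rules suffice. A unit on a stub, other than its base, holds one vertex of $F_0$ and at most one leg vertex. So canonical placements are valid.

   By Lemmas 2 and 6, the realisation $G$ is solvable if and only if the formula is satisfiable. It can be constructed in polynomial time.

6. *Shape.* The frame $F_0$ is a tree. Start at the last foot of the lowest rail, run to $t_0$, and climb post 0 and bridge 0. Run along the next rail to the foot $t_0$ of row 2, and continue in this way. Since the directions of the rows alternate, this path contains all anchors. Hence $G_0$ is a garland with this spine. Realisation only attaches trees and replaces twins by trees, so $G$ is a garland too.

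   The parts of $G_0$ hanging off the spine are stubs, posts with their stubs, loops with their legs, and ends of rails and posts. Each consists of $O(1)$ paths of length $O(N)$. Any $N$ consecutive spine vertices carry $O(1)$ such parts. So the breadth-first layers from one end of the spine have bounded size, and $G_0$ has bounded bandwidth. Realisation increases the bandwidth by a factor depending only on $k$ and $d$. □

The constant $B$ has to depend on $k$. A graph of bandwidth at most $k$ is solved by cutting its vertex order into blocks of size $k$.

## 4 Periodic Instance Families

**Definition 6.** A *periodic family* is given by two finite input graphs, the *head* and the *module*, and two lists of edges. The first list joins the head to a copy of the module. The second joins each copy to the next. The member $G_n$ consists of the head and the first $n$ copies.

**Theorem 2.** *For all fixed $k\ge2$ and $d\ge3$, it is undecidable whether all members of a given periodic family are solvable.*

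**Proof.** A violation of Definition 1 is witnessed by finitely many vertices. By König's lemma, all members are solvable if and only if their infinite union is solvable.

We reduce from the origin-constrained domino problem, which is undecidable (see Börger et al., 1997). Given a finite set of tiles with horizontal and vertical matching rules, it asks for a tiling of $\mathbb N^2$ with a prescribed tile at the origin.

1. *From tilings to formulas.* The encoding is in the spirit of Robinson (1978). Call $n\ge1$ *marked* if its binary expansion is $1^{x+1}0^y$, and let it stand for the cell $(x,y)$. Then $2n$ stands for $(x,y+1)$, and the least marked number above $2n$ stands for $(x+1,y)$.

   We ask for tiles $T_n$ such that:

   - $T_1$ is the prescribed tile;
   - if $n$ is unmarked, then $T_n=T_{n+1}$;
   - if $n$ is marked, then $T_{2n}$ fits above $T_n$ and $T_{2n+1}$ fits to the right of $T_n$.

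   Such tiles exist if and only if the tiling exists.

   Record for each $n$ whether its expansion has the form $1^+$, the form $1^+0^+$, or neither. This status determines the statuses of $2n$ and $2n+1$. Encode the tile, the status and auxiliary variables in a Boolean block $X_n$ of fixed size $m$. The conditions become
   $$\Phi_0(X_1)\ \wedge\ \bigwedge_{n\ge1}\Phi(X_n,X_{n+1},X_{2n},X_{2n+1}).$$
   Here $\Phi_0$ and $\Phi$ are finite formulas with exactly three literals per clause, repetitions allowed. The auxiliary variables of the $n$-th copy of $\Phi$ lie in $X_n$.

2. *The plan.* Take one infinite row, whose $n$-th group of $m$ bricks represents $X_n$. Choose $\beta$ so large that every literal occurrence in $\Phi_0$ and $\Phi$ has its own offset $y\in\{3,\dots,\beta-4\}$. Put $h=2\beta$, and let all ranges be $L=2h$.

   Occurrences in the last two arguments of $\Phi$ have their clause points on the lower rail. All others have them on the upper rail. In both cases the point lies at the chosen offset in the appropriate brick.

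   For each clause take a path through three points $v_1,v_2,v_3$, one step apart, with stubs of depth 1 at $v_1$ and $v_3$. Join the three clause points to $v_1,v_2,v_3$ by *wires*, which are paths of lengths $L-1$, $L-2$ and $L-1$. Add the private stubs.

   Wires and private stubs are longer than $\ell$, so (P1) follows as in step 3 of the previous proof. Every stub socket has distance exactly $L$ from the row, attained only at the intended mirror or clause points. This gives (P2) and (P3).

3. *Capacities.* Give the row phase 0. The clause paths, their stubs and the wires from the upper rail get phase 1. A wire from the lower rail starts in phase 0, has a twin five edges from the rail, and continues in phase 1.

   In a canonical placement, every leg leaves the row with its first edge, and no two legs share a unit outside the row. Together with (∗∗), this shows that canonical placements are valid. By Lemmas 2 and 6, the infinite realisation is solvable if and only if the tiling exists.

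4. *Periodicity.* For $n\ge2$, let the $n$-th piece consist of:

   - the part of the upper rail belonging to $X_n$;
   - the lower rail, posts, private stubs, loops and legs belonging to $X_{2n}$ and $X_{2n+1}$;
   - the clause paths, stubs and wires of the $n$-th copy of $\Phi$;
   - the plugs and clamps of all these vertices.

   Here each brick $j$ is given post $j$. The pieces are isomorphic, because clause points and legs depend only on the position within a block and on the parity of the block's index. The bridges with $j\ge1$ are absent from $F_0$. Hence edges between pieces join only consecutive ones, always in the same way. The finite remainder is the head. □

In particular, the index of the first unsolvable member of a family has no computable bound in terms of its description.

## 5 An Algorithm for Inputs with Few Cycles

For a connected graph let $\mu=|E|-|V|+1$ be its number of independent cycles. Section 3 forced wide unit graphs from thin inputs. In contrast, $\mu$ never has to grow. The argument is a variant of graph folding (Stallings, 1983).

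**Lemma 8.** *A connected solvable input graph $G$ has a solution whose unit graph $H$ satisfies $\mu(H)\le\mu(G)$.*

**Proof.** Fix a solution $f$. Starting from singletons, we maintain a partition that refines $f$.

Suppose that some part has more than $d$ partners. This part and its partners are at least $d+2$ parts, and they lie in at most $d+1$ units of $f$. Merge two of them that lie in the same unit. They are adjacent or have a common neighbour, so the quotient graph loses one vertex and at least one edge. Thus $\mu$ does not increase.

The process ends with a solution. □

The next proof uses dynamic programming over sets with a small boundary, as do Saxe (1980) for bandwidth and Aschinger et al. (2011a) for two partners. The related problem in which the quotient must be a tree is studied by Bodlaender et al. (2022).

**Theorem 3.** *For all fixed $k$, $d$ and $c$, PUP$(k,d)$ can be solved in polynomial time on graphs in which every component has $\mu\le c$.*

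**Proof.** Components can be treated separately, so let $G$ be connected. Put $b=2k^2(d+c)$.

A *fragment* is a solution of an induced subgraph $G[X]$, where $X$ is nonempty and at most $b$ edges leave $X$. Its *signature* records $X$, the units incident with leaving edges, and the number of partners that each of these units has within the fragment.

As $G$ is connected, $X$ is determined by its leaving edges with their inner ends marked. So there are polynomially many signatures. For two fragments on disjoint sets, the signatures determine whether their union is a fragment. They also determine its signature.

The algorithm starts with all fragments consisting of one unit. It repeatedly forms unions, keeping one fragment per signature. It accepts if it obtains a fragment with $X=V(G)$, which is then a solution.

Conversely, let $G$ be solvable. Take a solution as in Lemma 8 and a rooted spanning tree of its unit graph. Consider a unit together with the subtrees of some of its children. At most $d$ tree edges and at most $c$ other edges of the unit graph leave this set. Each of them represents at most $2k^2$ edges of $G$, so the set is a fragment. By induction, adding one child subtree at a time, the algorithm finds the signatures of all these fragments. Hence it accepts. □

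Call a graph class *topological* if it is closed under taking minors, subdividing edges and attaching leaves. In railway terms, membership survives the removal or contraction of track, the division of track into more sections, and the addition of dead ends. Examples are forests, cacti, planar graphs, graphs of treewidth at most $t\ge1$, and graphs with a feedback vertex set of size at most $t$.

**Lemma 9.** *Let $\mathcal C$ be a topological class that misses some garland. For every $\Delta$, the connected members of $\mathcal C$ with maximum degree at most $\Delta$ have bounded $\mu$.*

**Proof.** Let $M_m$ be a path on $m$ vertices with a triangle attached at each vertex. Every garland arises from some $M_m$ by the three closure operations. Hence $M_m\notin\mathcal C$ for some $m$.

Put $K=(\Delta+1)^{2m}$. By Erdős and Pósa (1965), a graph without $K$ disjoint cycles becomes a forest after the deletion of a number of vertices bounded in terms of $K$. For maximum degree at most $\Delta$, this bounds $\mu$. It therefore suffices to show that no connected $G\in\mathcal C$ of maximum degree at most $\Delta$ has $K$ disjoint cycles.

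Suppose that $G$ has them. Mark one vertex on each cycle, and choose a rooted spanning tree $T$ that contains all but one edge of each. Walk down $T$, always entering a child subtree with the most marks, until one mark remains. Let $P$ be the resulting path.

Each move reduces the number of marks by a factor of at most $\Delta+1$. So at least $2m$ moves leave a mark behind, and there are $2m$ marks whose nearest vertices on $P$ in $T$ are distinct. Subdivide the non-tree edge of each of their cycles twice. One of two cases occurs.

- At least $m$ of these cycles meet $P$. Each meets it in a subpath, and we contract these disjoint subpaths.
- At least $m$ of them avoid $P$. They lie in components of $T-P$ attached at distinct vertices of $P$. We contract the tree paths that join them to $P$.

In both cases we obtain a path with $m$ disjoint cycles attached at distinct vertices. This graph has $M_m$ as a minor, a contradiction. □

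**Theorem 4.** *Fix $k\ge2$ and $d\ge3$, and let $\mathcal C$ be a topological class. PUP$(k,d)$ on input graphs from $\mathcal C$ is NP-complete if $\mathcal C$ contains all garlands. Otherwise it is solvable in polynomial time.*

**Proof.** The first case is Theorem 1. In the second case, reject the input if it has a vertex of degree greater than $(d+1)k$. Otherwise Lemma 9 bounds $\mu$ for every component, and Theorem 3 applies. □

For fixed $k\ge2$ and $d\ge3$ with unlimited units, we obtain the following landscape.

| Inputs | Complexity |
|---|---|
| forests; graphs with a feedback vertex set of bounded size | polynomial |
| garlands; cacti; outerplanar graphs; treewidth at most 2 | NP-complete |
| all members of a periodic family with a head | undecidable |

## 6 Conclusions

For UCAP ≥ 2 and IUCAP ≥ 3, small treewidth or bandwidth of the input does not make the PUP tractable unless P = NP. In particular, no breadth-first method such as QuickPup can then be polynomial on all inputs with narrow breadth-first layers. Within topological classes and with unlimited units, tractability is instead governed by the number of independent cycles per component.

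The hardness results carry over to the version with a prescribed number of units, by supplying one unit per element. The algorithm decides feasibility and does not minimise the number of units. Our hardness proofs need UCAP ≥ 2, and the undecidability proof needs a head. The corresponding questions for UCAP = 1 and for families without a head remain open.
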